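# Optimal replay buffer sizes for policy evaluation with linear function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many transitions of an on-policy replay buffer must be kept, with suitable weights, for temporal difference (TD) learning to behave as it does on the whole buffer. Let $d$ be the number of linear features and $H=1/(1-\gamma)$ the effective horizon. Call a weighted subset stable if the expected TD iterates converge in every basis of the feature space. Preserving the TD fixed point alone takes $O(d)$ transitions. We show that preserving stability alone takes $\widetilde\Theta(d\min\{d,\sqrt H\})$ transitions in the worst case, and that preserving both takes $\Theta(d\min\{d,H\})$, with no logarithmic gap. At the latter size the fixed point is reproduced exactly and the standard convergence guarantee of TD is retained. The matching lower bound holds even if the values may be off by a constant. The dependence on the horizon comes from function approximation, since $3d$ transitions always suffice for tabular features.

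**Keywords:** policy evaluation, temporal difference learning, experience replay, coresets, spectral sparsification

## I. Introduction

Many reinforcement learning systems store their experience in a buffer and learn by replaying it [1], [2]. The buffer can be very large, so it is natural to keep only a small weighted subset, known as a *coreset*. Such subsets have been used in regularized policy iteration [3]. Recent experiments [4] expose a difficulty: the usual coreset constructions leave isolated transitions whose bootstrap targets are never trained, and the learned values can become highly inaccurate.

The difficulty is already present for TD learning [5] with linear features. Its convergence rests on a balance between the states that are updated and the states that supply targets [6]. Discarding transitions destroys this balance, and without it TD can diverge [7]. Least-squares regression has no such problem, and its coresets are well understood [8], [9].

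*Two requirements: the fixed point vs. stability.* A coreset should define the same TD fixed point as the full buffer, and TD should still converge when run on it. Carathéodory's theorem meets both requirements with $O(d^2)$ transitions, but this saves nothing over storing the $d\times d$ matrix of least-squares TD [10]. Random subsampling gives an approximate fixed point, with standard guarantees that need at least order $dH^2$ transitions. To our knowledge, it was not known whether a subquadratic number of transitions can meet both requirements exactly, or whether the horizon must enter at all. This paper answers both questions.

### A. Our main contributions

We consider arbitrary buffers made of complete episodes and closed trajectories. None of the size bounds depends on the length of the buffer, the number of states, or the conditioning of the features.

- Every buffer has a stable coreset of size $O(d\min\{d,H\})$ with exactly the same fixed point. With $O(d\min\{d,H/\varepsilon^2\})$ transitions, the whole TD matrix is also preserved to relative accuracy $\varepsilon$ (Theorem 1). Both bounds are optimal up to universal constants (Theorem 2).

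- If only stability is required, $O(d\sqrt H\log^2(2dH))$ transitions suffice (Theorem 3), and $\Omega(d\min\{d,\sqrt H\})$ can be necessary (Theorem 4). The two requirements together thus cost polynomially more than either one separately.

Table I compares these results with the available baselines.

| result | number of transitions | stability | fixed point |
|---|---|---|---|
| Carathéodory's theorem | $O(d^2)$ | yes | exact |
| uniform subsampling, via the argument of [11] | $\widetilde O(\nu H^2)$ | with high probability | approximate |
| Proposition 1 | $\Theta(d)$ | not required | exact |
| **Theorems 3 and 4** | $\widetilde\Theta(d\min\{d,\sqrt H\})$ | yes | not required |
| **Theorems 1 and 2** | $\Theta(d\min\{d,H\})$ | yes | exact |

**Table I.** Worst-case coreset sizes. Here $\nu=\max_i x_i^\top\Sigma^{-1}x_i\ge d$, in the notation of Section II.

### B. Other related works

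*Finite-sample analysis of TD.* Error bounds for TD on random samples appear in [11], [12], [13], among many others. They concern how much data must be collected. Our question is how much must be retained when the learner may choose what to keep.

*Reweighting for stability.* Kolter [14] stabilizes off-policy TD by constraining the sampling distribution with a linear matrix inequality. Emphatic TD [15], [16] uses weights that decay geometrically along trajectories. These methods do not aim at small support. Geometric weights are the starting point of our proof of Theorem 3.

*Spectral sparsification.* Batson, Spielman and Srivastava [17] showed that sums of positive semidefinite rank-one matrices have sparsifiers of linear size. The discrepancy approach of Reis and Rothvoss [18], as developed by Lau, Wang and Zhou [19], can also preserve linear constraints. Our Lemma 2 is a result of this known type, and we include a short proof. The notion of approximation in Theorem 1 is the one introduced for directed graphs by Cohen et al. [20], who constructed nearly linear-size sparsifiers of Eulerian graphs. Eulerian graphs correspond to tabular features. Theorem 2 shows that their result, unlike its undirected counterpart, does not extend from graphs to general vectors.

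### C. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_M=(u^\top Mu)^{1/2}$ for $M\succeq0$. The standard basis vectors are $e_j$, the all-one vector is $\mathbf 1$, and $\mathbb Z_k=\{0,\dots,k-1\}$ with addition modulo $k$. The letters $c,C$ denote positive universal constants, and a tilde on $O$ or $\Theta$ hides logarithmic factors. We use Carathéodory's theorem in its conic form: a nonnegative combination of vectors in $\mathbb R^D$ is a nonnegative combination of at most $D$ of them.

## II. Problem formulation

### A. Model and settings

*On-policy buffers.* Fix $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. Each state $s$ has a feature vector $\phi(s)\in\mathbb R^d$, and the terminal state has feature vector $0$. A buffer is a list of transitions $(s_i,r_i,s_i')$, $1\le i\le n$, with repetitions allowed. Put
$$x_i=\phi(s_i),\qquad y_i=\phi(s_i'),\qquad z_i=x_i-\gamma y_i .$$
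All buffers in this paper satisfy the following assumption.

**Assumption 1.** The vectors $x_i$ span $\mathbb R^d$. The list can be partitioned into trajectories, each of which either ends in the terminal state (an *episode*) or ends where it began (a *closed trajectory*).

Closed trajectories model continuing tasks. For example, the stationary law of $(s,s')$ in a finite Markov chain with rational transition probabilities can be represented by a collection of closed trajectories.

*TD learning with replay.* Given a probability vector $w\in\mathbb R^n$, TD repeatedly draws an independent index $i\sim w$ and updates
$$\theta_{t+1}=\theta_t+\eta\,(r_i-z_i^\top\theta_t)\,x_i. \tag{1}$$
Define
$$A_w=\sum_iw_ix_iz_i^\top,\quad b_w=\sum_iw_ir_ix_i,\quad S_w=\frac{A_w+A_w^\top}2,\quad \Sigma_w=\sum_iw_ix_ix_i^\top,\quad Z_w=\sum_iw_iz_iz_i^\top .$$
The expected update direction is $b_w-A_w\theta_t$. When $A_w$ is invertible, the fixed point is $\theta_w=A_w^{-1}b_w$. We drop the subscript for the uniform weights $w_i=1/n$.

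The next lemma is a form of the standard energy inequality for on-policy TD; see [6], [21].

**Lemma 1.** $2S\succeq H^{-1}\Sigma+Z$. In particular, $S\succ0$.

Hence the full buffer has a unique fixed point $\theta^\star=A^{-1}b$. Its TD errors $\delta_i=r_i-z_i^\top\theta^\star$ satisfy $\sum_i\delta_ix_i=0$.

### B. Coresets

A *coreset* is a probability vector $w$, and its *size* is its number of nonzero entries.

Replacing $\phi$ by $T\phi$, for an invertible matrix $T$, changes neither the function class nor the fixed-point values. In the original coordinates, it multiplies the update in (1) by $P=T^\top T$. On the full buffer, the expected iterates converge for small $\eta$ under every such change of basis. We ask the same of a coreset.

**Definition 1.** A coreset $w$ is *stable* if, for every symmetric $P\succ0$, all eigenvalues of $PA_w$ have positive real part. It is *faithful* if it is stable and $\theta_w=\theta^\star$.

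Up to a boundary case, stability is the positive definiteness condition used throughout the analysis of TD. This is a classical fact of matrix theory [22].

**Claim 1.** If $S_w\succ0$, then $w$ is stable. If $w$ is stable, then $A_w$ is invertible and $S_w\succeq0$.

Invertibility of $A_w$ requires size at least $d$. In three situations this trivial bound is essentially attained.

**Proposition 1.**

(a) Every buffer has a coreset of size at most $3d$ with $A_w$ invertible and $\theta_w=\theta^\star$.

(b) Every buffer consisting only of episodes has a stable coreset of size $d$.

(c) If every $x_i$ is a standard basis vector, there is a faithful coreset of size at most $3d$.

Lemma 1 and Claim 1 are proved in Appendix A, and Proposition 1 in Appendix C.

## III. Preserving both the fixed point and stability

### A. Size of a faithful coreset

**Theorem 1.** For every buffer and every $\varepsilon\in(0,1/2]$, there is a faithful coreset $w$ of size at most
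$$C\,d\min\Big\{d,\frac{H}{\varepsilon^2}\Big\}$$
such that
$$|u^\top(A_w-A)v|\le\varepsilon\|u\|_S\|v\|_S\qquad\text{for all }u,v\in\mathbb R^d. \tag{2}$$
In addition, $Z_w\preceq3S$ and $\sum_iw_i\delta_i^2\|x_i\|^2=\sigma^2$, where $\sigma^2:=\frac1n\sum_i\delta_i^2\|x_i\|^2$.

*Proof sketch.* The matrix $A$ is an off-diagonal block of the second moment matrix of the stacked vectors $(x_i,z_i)$, and we sparsify that larger matrix. By Lemma 1, only one of its two diagonal blocks can exceed $S$ by a factor of order $H$. Relative accuracy of order $\varepsilon/\sqrt H$ is therefore enough. The fixed point imposes $d$ linear constraints, which are maintained exactly. The details are in Section V.

The coreset inherits the usual mean-square guarantee of TD, stated in terms of the full buffer.

**Corollary 1.** Suppose $\max_i\|x_i\|\le1$, and let $\lambda=\lambda_{\min}(S)\ge\lambda_{\min}(\Sigma)/(2H)$. There is a coreset of size $O(d\min\{d,H\})$ on which the iterates (1), with $0<\eta\le1/12$, satisfy
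$$\mathbb E\|\theta_t-\theta^\star\|^2\le\Big(1-\frac{\eta\lambda}2\Big)^t\|\theta_0-\theta^\star\|^2+\frac{4\eta\sigma^2}{\lambda}.$$

*Comparisons to prior literature.* The matrix Bernstein calculation behind [11, Lemma 7] controls the TD matrix of a uniform subsample once its size is of order $\nu H^2\log d$. The fixed point of such a subsample still has a statistical error. Theorem 1 replaces $\nu$ by $d$, saves a factor $H\log d$, and removes the error. Compared with Carathéodory's theorem, it saves a factor of order $d/H$ whenever $d>H$.

### B. Lower bounds

In a buffer of episodes, Proposition 1 shows that each requirement separately costs $O(d)$ transitions. Nevertheless, Theorem 1 cannot be improved, even for such buffers.

**Theorem 2.** Let $d\ge1$ and $\gamma\in(0,1)$.

(a) There is a buffer of episodes, with rewards in $\{-1,1\}$, for which every stable coreset satisfying
$$\max_i|x_i^\top(\theta_w-\theta^\star)|\le\tfrac14 \tag{3}$$
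has size at least $c\,d\min\{d,H\}$.

(b) For every $\varepsilon\in(0,1/2]$, there is a buffer for which every coreset satisfying (2) has size at least $c\,d\min\{d,H/\varepsilon^2\}$.

The hard instances are grids whose features are the row and column indicators, as in tile coding with two tilings. In part (a), accuracy forces all rows to carry comparable weight. Stability then forces a constant fraction of the rows to be kept in constant proportion. The proof is in Appendix B.

## IV. Preserving stability alone

### A. Size of a stable coreset

We now drop the requirement on the fixed point. Nothing is lost when all $\delta_i$ vanish, as happens with deterministic dynamics and rewards and a realizable value function. In that case every stable coreset is faithful.

**Theorem 3.** Every buffer has a coreset with $S_w\succ0$ and size at most
$$C\,d\min\big\{d,\ \sqrt H\log^2(2dH)\big\}.$$

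*Proof sketch and technical novelty.* Geometric weights on $d$ trajectory segments of length $L=\widetilde O(H)$ give a stable coreset of size $dL$. A segment that effectively spans $k$ dimensions can be compressed to $O(\min\{k^2,L\})=O(k\sqrt L)$ transitions. So it suffices to make the effective ranks of all segments add up to $\widetilde O(d)$. This need not hold for the initial weights. We enforce it by rescaling the segments so as to maximize a penalized log-determinant. The details are in Section VI.

### B. Lower bounds

The square root of the horizon is necessary for continuing tasks.

**Theorem 4.** For every $d\ge1$ and $\gamma\in(0,1)$, there is a buffer of closed trajectories, with zero rewards, for which every stable coreset has size at least $c\,d\min\{d,\sqrt H\}$.

The proof is in Appendix B.

## V. Proof of Theorem 1 (faithful coresets)

We use the following sparsification lemma, in the line of [17]–[19]. Its proof is in Appendix C.

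**Lemma 2.** Let $v_1,\dots,v_n\in\mathbb R^D$, $g_1,\dots,g_n\in\mathbb R^{D'}$ and $\zeta\in(0,1)$, and put $G=\frac1n\sum_iv_iv_i^\top$. There is $w\ge0$ with at most $\max\{8D',2^{16}D/\zeta^2\}$ nonzero entries such that
$$\sum_iw_ig_i=\frac1n\sum_ig_i,\qquad(1-\zeta)G\preceq G_w:=\sum_iw_iv_iv_i^\top\preceq(1+\zeta)G .$$

*Step 1: sparsifying the stacked vectors.* Apply Lemma 2 with
$$v_i=(x_i,z_i)\in\mathbb R^{2d},\qquad g_i=(\delta_ix_i,\ \delta_i^2\|x_i\|^2,\ 1)\in\mathbb R^{d+2},\qquad\zeta=\frac{\varepsilon}{2\sqrt H}.$$
The resulting $w$ has $O(dH/\varepsilon^2)$ nonzero entries. Alternatively, Carathéodory's theorem applied to the pairs $(v_iv_i^\top,g_i)$ gives the same conclusions with $G_w=G$ and $O(d^2)$ nonzero entries. Take whichever is smaller.

The linear constraints say that $w$ is a probability vector, that $\sum_iw_i\delta_i^2\|x_i\|^2=\sigma^2$, and that
$$b_w-A_w\theta^\star=\sum_iw_i\delta_ix_i=0. \tag{4}$$

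*Step 2: controlling the TD matrix.* Write $G_w-G=G^{1/2}EG^{1/2}$ with $\|E\|\le\zeta$. Evaluating this bilinear form at $(u,0)$ and $(0,v)$ gives
$$|u^\top(A_w-A)v|\le\zeta\|u\|_\Sigma\|v\|_Z\le2\zeta\sqrt H\,\|u\|_S\|v\|_S .$$
The last step uses $\Sigma\preceq2HS$ and $Z\preceq2S$, both from Lemma 1. This proves (2). The lower diagonal block gives $Z_w\preceq(1+\zeta)Z\preceq3S$.

*Step 3: faithfulness.* Taking $u=v$ in (2) yields $S_w\succeq(1-\varepsilon)S\succ0$. By Claim 1, $w$ is stable and $A_w$ is invertible. Then (4) gives $\theta_w=\theta^\star$. ∎

## VI. Proof of Theorem 3 (stable coresets)

Carathéodory's theorem reproduces $S$ with $d(d+1)/2$ transitions, so only the second bound needs proof. Positive definiteness of $S_w$ is unaffected by rescaling $w$ or changing the feature basis, and we use both freedoms.

*Step 1: selecting $d$ segments.* Choose indices $i_1,\dots,i_d$ maximizing $|\det(x_{i_1},\dots,x_{i_d})|$, that is, a barycentric spanner [23]. Change basis so that $x_{i_j}=e_j$. By Cramer's rule, every entry of every $x_i$ lies in $[-1,1]$, so $\|x_i\|^2\le d$.

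Set
$$L=\lceil C_0H\log^2(2dH)\rceil,\qquad\tau=\frac1{(32d)^2L^3},\qquad B=1+\tau^{-2},\qquad J=\lceil\log_4L\rceil .$$
We have $\log(4d^2B^J)=O\big((\log C_0+\log(2dH))^2\big)$ and $\gamma^{2L}\le e^{-2L/H}$. Hence a large enough universal constant $C_0$ ensures
$$d^2B^J\gamma^{2L}\le\tfrac14. \tag{5}$$

Follow the trajectory of transition $i_j$ for $L$ steps, starting with that transition. A closed trajectory is traversed repeatedly if necessary. An episode is padded with zero feature vectors after termination; these padded steps contribute nothing and are not stored.

For $0\le t\le L$, let $p_{j,t}$ be $\gamma^t$ times the feature vector after $t$ steps. For $t<L$, put
$$q_{j,t}=p_{j,t}-p_{j,t+1},\qquad T_{j,t}=p_{j,t}q_{j,t}^\top+q_{j,t}p_{j,t}^\top .$$
Giving weight $\gamma^{2t}$ to step $t$ of segment $j$ adds $T_{j,t}$ to $2S_w$. It therefore suffices to find a positive definite nonnegative combination of few of the matrices $T_{j,t}$.

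The identity $T_{j,t}=p_{j,t}p_{j,t}^\top-p_{j,t+1}p_{j,t+1}^\top+q_{j,t}q_{j,t}^\top$ telescopes to
$$\sum_{t<L}T_{j,t}=M_j-p_{j,L}p_{j,L}^\top,\qquad M_j:=e_je_j^\top+\sum_{t<L}q_{j,t}q_{j,t}^\top. \tag{6}$$
Also, $p_{j,t}=e_j-\sum_{t'<t}q_{j,t'}$. By the Cauchy–Schwarz inequality, for every $u\in\mathbb R^d$ and $t<L$,
$$|u^\top q_{j,t}|\le\|u\|_{M_j},\qquad|u^\top p_{j,t}|\le\sqrt L\,\|u\|_{M_j}. \tag{7}$$

*Step 2: rescaling the segments.* Let $\ell\in\{0,\dots,J\}^d$ maximize
$$\Psi(\ell)=\log\det\Big(\sum_jB^{\ell_j}M_j\Big)-\log(1/\tau)\sum_j2^{\ell_j}.$$
Define
$$M=\sum_jB^{\ell_j}M_j\succeq I,\qquad N_j=B^{\ell_j}M^{-1/2}M_jM^{-1/2},$$
so that $\sum_jN_j=I$. Let $\Pi_j$ be the orthogonal projector onto the eigenvectors of $N_j$ with eigenvalue above $\tau$, and let $k_j$ be its rank.

Suppose $\ell_j<J$. Increasing $\ell_j$ by one raises the log-determinant by
$$\log\det(I+\tau^{-2}N_j)\ge k_j\log(1/\tau),$$
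and raises the penalty by $2^{\ell_j}\log(1/\tau)$. Maximality therefore gives
$$k_j\le2^{\ell_j}\qquad\text{whenever }\ell_j<J. \tag{8}$$

Next, we use $\Psi(\ell)\ge\Psi(0)$. Since $M\preceq B^J\sum_jM_j$ and $B\le\tau^{-3}$, the two log-determinants differ by at most $3dJ\log(1/\tau)$. Thus
$$\sum_j2^{\ell_j}\le d(3J+1). \tag{9}$$

*Step 3: compressing each segment.* Put $\tilde p_{j,t}=B^{\ell_j/2}M^{-1/2}p_{j,t}$, define $\tilde q_{j,t}$ likewise, and let $\widetilde T_{j,t}=B^{\ell_j}M^{-1/2}T_{j,t}M^{-1/2}$. Since $\|\tilde p_{j,L}\|^2\le B^J\gamma^{2L}d$, relations (5) and (6) give
$$\sum_j\sum_{t<L}\widetilde T_{j,t}=I-\sum_j\tilde p_{j,L}\tilde p_{j,L}^\top\succeq\tfrac34I. \tag{10}$$

If $\ell_j=J$, keep the whole segment, with coefficients $\omega_{j,t}=1$. This uses at most $L\le4^{\ell_j}$ transitions.

If $\ell_j<J$, Carathéodory's theorem provides coefficients $\omega_{j,t}\ge0$ with
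$$\sum_{t<L}\omega_{j,t}=L,\qquad\sum_{t<L}(\omega_{j,t}-1)\,\Pi_j\widetilde T_{j,t}\Pi_j=0,$$
of which at most $k_j(k_j+1)/2+1$ are nonzero. By (8), this number is at most $2\cdot4^{\ell_j}$.

We now bound the error of this compression. From (7), $N_j\preceq I$ and the definition of $\Pi_j$,
$$\|\tilde q_{j,t}\|\le1,\quad\|\tilde p_{j,t}\|\le\sqrt L,\quad\|(I-\Pi_j)\tilde q_{j,t}\|\le\sqrt\tau,\quad\|(I-\Pi_j)\tilde p_{j,t}\|\le\sqrt{L\tau}.$$
It follows that $\|\widetilde T_{j,t}-\Pi_j\widetilde T_{j,t}\Pi_j\|\le4\sqrt{L\tau}$. Because $\sum_t|\omega_{j,t}-1|\le2L$, we obtain
$$\Big\|\sum_{t<L}(\omega_{j,t}-1)\widetilde T_{j,t}\Big\|\le8L^{3/2}\sqrt\tau=\frac1{4d}.$$
Summing over $j$ and using (10) gives $\sum_{j,t}\omega_{j,t}\widetilde T_{j,t}\succeq\frac12I$. Equivalently,
$$\sum_{j,t}B^{\ell_j}\omega_{j,t}T_{j,t}\succeq\tfrac12M\succ0 .$$

*Step 4: counting the transitions.* By (9) and $2^J\le2\sqrt L$, the number of transitions used is at most
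$$2\sum_j4^{\ell_j}\le2\cdot2^J\sum_j2^{\ell_j}\le4\sqrt L\,d(3J+1)=O\big(d\sqrt H\log^2(2dH)\big).\qquad∎$$

## VII. Discussion

When the number of features exceeds the horizon, a replay buffer can be reduced to order $H$ transitions per feature without changing the TD solution or losing stability, and in the worst case no further. For stability alone, the answer is $\sqrt H$ transitions per feature, up to logarithmic factors.

Several questions remain.

- The lower bounds concern stability in every basis. They do not exclude smaller coresets tuned to one fixed basis.
- They also concern reweighted one-step transitions. Methods that merge transitions into multi-step returns, such as [4], fall outside the model.
- Theorems 3 and 4 differ by a squared logarithm. The weights in Theorem 3 can be very uneven, and we claim no convergence rate for them.
- Our constructions inspect the whole buffer. Maintaining a faithful coreset of optimal size in a single pass is open.

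## Appendix A. Preliminary facts

*Proof of Lemma 1.* Expanding $\gamma y_i=x_i-z_i$ gives
$$x_iz_i^\top+z_ix_i^\top=x_ix_i^\top-\gamma^2y_iy_i^\top+z_iz_i^\top. \tag{11}$$
By Assumption 1, the nonzero vectors $y_i$ can be matched injectively with equal vectors $x_{i'}$. Hence $\sum_iy_iy_i^\top\preceq\sum_ix_ix_i^\top$. Averaging (11) yields $2S\succeq(1-\gamma^2)\Sigma+Z$, and $1-\gamma^2\ge1/H$. ∎

*Proof of Claim 1.* If $PA_wv=\mu v$ for a nonzero complex vector $v$, then $v^*S_wv=(\operatorname{Re}\mu)\,v^*P^{-1}v$. So $S_w\succ0$ implies $\operatorname{Re}\mu>0$.

Conversely, if $w$ is stable, then $A_w$ has no zero eigenvalue, and $\operatorname{tr}(PS_w)=\operatorname{tr}(PA_w)>0$ for all $P\succ0$. Letting $P\to uu^\top$ gives $u^\top S_wu\ge0$. ∎

## Appendix B. Proofs of Theorems 2 and 4 (lower bounds)

### A. Test functions

Let $V$ map states to $\mathbb R^k$, with each coordinate a linear function of the features. Define the *score* of a transition by
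$$\psi_i=\langle V(s_i),\,V(s_i)-\gamma V(s_i')\rangle .$$
A coordinate $u^\top\phi$ contributes $u^\top S_wu$ to $\sum_iw_i\psi_i$. By Claim 1,
$$\sum_iw_i\psi_i\ge0\qquad\text{for every stable }w. \tag{12}$$
If all entries of $V$ lie in $[0,2]$, then
$$\psi_i\le\langle V(s_i),\,V(s_i)-V(s_i')\rangle+4k/H. \tag{13}$$

Our test functions are built from sawtooth vectors. For $a\in\mathbb Z_k$, define $u_a\in[0,1)^k$ by $u_a(l)=((l-a)\bmod k)/k$ for $l\in\mathbb Z_k$. Then
$$u_a-u_{a+1}=\mathbf 1/k-e_a,\qquad u_a(a)=0,\qquad\langle u_a,\mathbf 1\rangle\le k/2. \tag{14}$$

### B. Proof of Theorem 2(a)

Let $k=\lfloor\min\{d/2,H/200\}\rfloor$. If $k=0$, then $\min\{d,H\}<200$, and the trivial lower bound $d$ suffices for any buffer of episodes. So assume $k\ge1$, and set $N=d-k\ge d/2$ and $\Lambda=3000k$.

*Construction of the buffer.* The *ordinary* states are the grid points $(j,a)$, with $1\le j\le N$ and $a\in\mathbb Z_k$, and one hub $o$. A grid point $(j,a)$ moves to $(j,a+1)$, and the hub moves to itself. Each ordinary state $s$ has a *twin* $s^\dagger$, which moves to the terminal state. The reward depends only on the source state. It is $+1$ at grid points and their twins, and $-1$ at $o$ and $o^\dagger$.

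Start one episode at each grid point and $Nk$ episodes at the hub. An episode started at $s$ returns to $s$ after $\Lambda$ steps. Replace this last visit by $s^\dagger$, after which the episode terminates.

On the grid, the first $d-1$ features are the $N$ row indicators and $k-1$ of the column indicators. They form a basis of the functions $\alpha_j+\beta_a$. At the hub, each of them equals its average over the grid, and each takes the same value at $s^\dagger$ as at $s$. The last feature is
$$\chi(s)=-r(s)/\Lambda,\qquad\chi(s^\dagger)=r(s).$$
It distinguishes twins from ordinary states, so the feature vectors span $\mathbb R^d$.

The sum of $r\chi$ over each episode is zero. For any other feature $f$, the sum of $rf$ over the buffer is
$$(\Lambda+1)\Big(\sum_{j,a}f(j,a)-Nk\,f(o)\Big)=0 .$$
Hence $b=0$ and $\theta^\star=0$.

*Accuracy balances the weights.* Let $w$ be stable and satisfy (3). Let $W_j$ be the total weight of transitions whose source is in row $j$, and $W_o$ the corresponding weight for the hub, with twins included in both. Let $W_\dagger$ be the total weight of transitions whose source is a twin.

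Put $\delta_i'=r_i-z_i^\top\theta_w$, so that $\sum_iw_i\delta_i'x_i=0$. By (3), $|z_i^\top\theta_w|\le1/2$, and therefore $r_i\delta_i'\in[1/2,3/2]$.

The indicator of row $j$ equals $1/N$ at the hub. The corresponding coordinate of $\sum_iw_i\delta_i'x_i=0$ thus gives
$$\frac{W_o}{3N}\le W_j\le\frac{3W_o}N. \tag{15}$$
In particular, $1=W_o+\sum_jW_j\le4W_o$. The coordinate $\chi$ gives
$$W_\dagger\le3/\Lambda\le12W_o/\Lambda. \tag{16}$$

*Stability forces many dense rows.* Let $I_j$ be the set of columns $a$ such that some retained transition has the ordinary source $(j,a)$. Call row $j$ *dense* if $|I_j|>k/8$, and *sparse* otherwise. Let $h_j\in\{0,1\}^k$ be the indicator vector of $I_j$ if row $j$ is sparse, and $h_j=0$ if it is dense.

Take the test function $V(j,a)=u_a+h_j$, written as a linear function of the first $d-1$ features. Its value at the hub is its grid average, and twins share the values of their ordinary states. All its entries lie in $[0,2]$. Recall that $4k/H\le1/50$. The retained transitions are of three kinds.

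- If the source is an ordinary grid point $(j,a)$, then (13) and (14) give
$$\psi\le\frac{\langle u_a+h_j,\mathbf 1\rangle}k-h_j(a)+\frac1{50}\le\frac34-h_j(a).$$
This is $-1/4$ in a sparse row and $3/4$ in a dense row.
- If the source is $o$, then $\psi\le1/50$.
- If the source is a twin, then $\psi\le4k$. This exceeds the bound for its row, or for the hub, by at most $5k$.

Let $\varrho$ be the fraction of dense rows. Combining (12), (15) and (16), we find
$$0\le W_o\Big(-\frac{1-\varrho}{12}+\frac{9\varrho}4+\frac1{50}+\frac{60k}\Lambda\Big).$$
Since $60k/\Lambda=1/50$ and $W_o>0$, this forces $\varrho\ge13/700>1/60$. The coreset therefore has size at least $Nk/480\ge c\,d\min\{d,H\}$. ∎

### C. Proof of Theorem 2(b)

Let $k=\lfloor\min\{(d+1)/2,\ H/(4\varepsilon^2)\}\rfloor\ge1$ and $N=d+1-k$. Use the $N\times k$ grid with no hub and no twins, each row being one closed trajectory of length $k$. The $d$ features are a basis of the functions $\alpha_j+\beta_a$. Write $w_{j,a}$ for the weight of the transition leaving $(j,a)$.

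Fix a column $l$, and let $N_0$ be the number of rows with $w_{j,l}=0$. Let $u$ be the coefficient vector of the indicator of these rows. Let $v$ be the coefficient vector of
$$f(j,a)=\frac{\gamma^{(l-a)\bmod k}}{1-\gamma^k}.$$
The difference $f(j,a)-\gamma f(j,a+1)$ equals $1$ when $a=l$, and $0$ otherwise. Consequently,
$$u^\top A_wv=0,\qquad u^\top Av=\frac{N_0}{Nk},\qquad\|u\|_S^2=\frac{N_0}{NH},\qquad\|v\|_S^2=\frac1{k(1-\gamma^k)}.$$
Substituting into (2), and using $\gamma^k\le e^{-k/H}\le(1+k/H)^{-1}$, gives
$$\frac{N_0}N\le\frac{\varepsilon^2k}{H(1-\gamma^k)}\le\varepsilon^2\Big(1+\frac kH\Big)\le\frac12 .$$
So at least half of every column is retained. The size is at least $Nk/2\ge c\,d\min\{d,H/\varepsilon^2\}$. ∎

### D. Proof of Theorem 4

Let $k=\lfloor\min\{d/2,\sqrt H\}\rfloor$. If $k<32$, the trivial lower bound $d$ suffices. So assume $k\ge32$, which gives $4k/H\le4/k\le1/8$.

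*Construction of the buffer.* A *block* is a single closed trajectory through the $k^2$ states $(j,a)\in\mathbb Z_k^2$. It moves from $(j,a)$ to $(j,a+1)$ if $a<k-1$, and from $(j,k-1)$ to $(j+1,0)$. Its features are a basis of the functions
$$f(j,a)=\beta_a+\Big(1-\frac ak\Big)\alpha_j+\frac ak\,\alpha_{j+1}. \tag{17}$$
Such a function vanishes only when $\alpha$ is constant and $\beta$ is the opposite constant. The space therefore has dimension $2k-1$.

Take $\lfloor d/(2k-1)\rfloor\ge d/(4k)$ blocks on disjoint feature coordinates. For each remaining coordinate, add a self-loop whose feature vector is the corresponding basis vector. All rewards are zero.

Let $w$ be stable. The matrix $A_w$ is block diagonal and invertible, so every block has positive weight, and (12) holds within each block. Fix a block and normalize its weight to one. It suffices to show that this block retains at least $k^2/1536$ transitions.

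*Dense rows carry constant weight.* Let $I_j$ be the set of retained columns in row $j$. Call the row *dense* if $|I_j|>k/48$, and *sparse* otherwise. Let $h_j$ be the indicator vector of the union of the sets $I_{j'}$ over the sparse rows $j'\in\{j-1,j\}$. Then $\langle h_j,\mathbf 1\rangle\le k/24$. Consider
$$V(j,a)=u_a+\Big(1-\frac ak\Big)h_j+\frac ak\,h_{j+1}.$$
Its coordinates have the form (17) and lie in $[0,2]$. For the transition leaving $s=(j,a)$, including the case $a=k-1$,
$$V(s)-V(s')=\frac{\mathbf 1}k-e_a+\frac{h_j-h_{j+1}}k .$$
We have $\langle V(s),\mathbf 1\rangle/k\le\frac12+\frac1{24}$ and $\langle V(s),h_j-h_{j+1}\rangle/k\le\frac2{24}$. Hence (13) gives
$$\psi\le\tfrac34-\langle V(s),e_a\rangle .$$
The last inner product is always nonnegative. It equals $1$ for a retained transition in a sparse row, because then $h_j(a)=h_{j+1}(a)=1$. By (12), the sparse rows have total weight at most $3/4$. So the set $\mathcal D$ of dense rows has weight at least $1/4$.

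*Constant weight needs many rows.* We show that $|\mathcal D|\ge k/32$, and may assume $1\le|\mathcal D|\le k/2$. Take the scalar test function (17) with $\beta=0$ and
$$\alpha_{j+1}-\alpha_j=\begin{cases}1/|\mathcal D|,&j\in\mathcal D,\\-1/(k-|\mathcal D|),&j\notin\mathcal D.\end{cases}$$
These increments sum to zero, and the positive ones sum to one. After adding a constant, we may therefore assume $1\le f\le2$.

On a dense row, $f(s)(f(s)-f(s'))\le-1/(k|\mathcal D|)$. On any other row, this quantity is at most $4/k^2$. The remaining part of the score is $(1-\gamma)f(s)f(s')\le4/H\le4/k^2$. Thus (12) yields
$$0\le-\frac1{4k|\mathcal D|}+\frac8{k^2},$$
which is $|\mathcal D|\ge k/32$.

Each block therefore retains at least $(k/32)(k/48)$ transitions. Summing over the blocks gives a size of at least $dk/6144\ge c\,d\min\{d,\sqrt H\}$. ∎

## Appendix C. Proofs of auxiliary results

### A. Proof of Lemma 2

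We follow the iterated partial coloring scheme of [18], [19], obtaining each partial coloring as the minimizer of a barrier function. Let $m_0=\max\{8D',2^{16}D/\zeta^2\}$, and start from the uniform weights.

*One round.* Suppose the current weights $w$ have $m>m_0$ nonzero entries, indexed by $1,\dots,m$. Put $a_i=\sqrt{w_i}\,G_w^{-1/2}v_i$, using the pseudoinverse if necessary, so that $\sum_ia_ia_i^\top\preceq I$. Let
$$E(\xi)=\sum_i\xi_ia_ia_i^\top,\qquad\rho=17\sqrt{D/m}.$$
Minimize
$$F(\xi)=-\log\det(\rho I-E(\xi))-\log\det(\rho I+E(\xi))-\frac Dm\|\xi\|^2$$
over all $\xi\in[-1,1]^m$ with $\sum_i\xi_iw_ig_i=0$ and $\|E(\xi)\|<\rho$. The origin is feasible and $F\to\infty$ as $\|E(\xi)\|\to\rho$, so a minimizer $\xi$ exists. We claim that at least $m/2$ of its coordinates equal $\pm1$.

Let $R_\pm=(\rho I\mp E(\xi))^{-1}$ and $R=R_++R_-$. Since $t\xi$ is feasible for $t\in[0,1]$,
$$0\ge\frac{\mathrm d}{\mathrm dt}F(t\xi)\Big|_{t=1}=\rho\operatorname{tr}R-2D-\frac{2D}m\|\xi\|^2 .$$
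Hence $\sum_ia_i^\top Ra_i\le\operatorname{tr}R\le4D/\rho$. So at most $m/4$ indices satisfy $a_i^\top Ra_i>\kappa$, where $\kappa:=16D/(\rho m)$.

If the claim fails, there is a set $\mathcal I$ of more than $m/4$ indices with $|\xi_i|<1$ and $a_i^\top Ra_i\le\kappa$. The vectors $h$ supported on $\mathcal I$ with $\sum_ih_iw_ig_i=0$ form a subspace of dimension at least $|\mathcal I|-D'\ge|\mathcal I|/2$.

The Hessian of the two log-determinant terms is the positive semidefinite form
$$Q(h)=\sum_\pm\operatorname{tr}\big(R_\pm E(h)R_\pm E(h)\big).$$
Its diagonal entries on $\mathcal I$ are $\sum_\pm(a_i^\top R_\pm a_i)^2\le\kappa^2$. Its trace on the subspace is thus at most $|\mathcal I|\kappa^2$, and some unit vector $h$ in the subspace satisfies
$$Q(h)\le2\kappa^2=\frac{512}{289}\cdot\frac Dm<\frac{2D}m .$$
Then $F$ has negative second derivative along $h$, while $\xi\pm th$ is feasible for small $t$. This contradicts minimality and proves the claim.

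Replacing $\xi$ by $-\xi$ if necessary, at least $m/4$ coordinates equal $-1$. The weights $w_i'=w_i(1+\xi_i)$ are nonnegative and have at most $3m/4$ nonzero entries. They preserve $\sum_iw_ig_i$ and satisfy
$$(1-\rho)G_w\preceq G_{w'}\preceq(1+\rho)G_w .$$

*Iteration.* Repeat until at most $m_0$ nonzero entries remain. The support sizes decrease geometrically, so the values of $\rho$ sum to at most
$$\frac{17\sqrt{D/m_0}}{1-\sqrt3/2}\le\frac\zeta2 .$$
Therefore $\prod(1-\rho)\ge1-\zeta$ and $\prod(1+\rho)\le e^{\zeta/2}\le1+\zeta$. ∎

### B. Proof of Corollary 1

Take the coreset of Theorem 1 with $\varepsilon=1/2$, so that $S_w\succeq S/2$. The error $\Delta_t=\theta_t-\theta^\star$ obeys $\Delta_{t+1}=\Delta_t+\eta(\delta_i-z_i^\top\Delta_t)x_i$. Using (4), $\|x_i\|\le1$ and $Z_w\preceq3S$, we get
$$\begin{aligned}\mathbb E\big[\|\Delta_{t+1}\|^2\mid\Delta_t\big]&\le\|\Delta_t\|^2-2\eta\|\Delta_t\|_{S_w}^2+2\eta^2\|\Delta_t\|_{Z_w}^2+2\eta^2\sigma^2\\&\le\|\Delta_t\|^2-(\eta-6\eta^2)\|\Delta_t\|_S^2+2\eta^2\sigma^2 .\end{aligned}$$
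For $\eta\le1/12$, this is at most $(1-\eta\lambda/2)\|\Delta_t\|^2+2\eta^2\sigma^2$. Iterating proves the bound. ∎

### C. Proof of Proposition 1

In each part, the weights can be normalized at the end.

(a) Let $g_i=\delta_ix_i$, and let $\mathcal B_0$ index a basis of their span. We have $-\sum_{i\in\mathcal B_0}g_i=\sum_{i\notin\mathcal B_0}g_i$, and Carathéodory's theorem rewrites the right side with at most $d$ terms. So the space $\mathcal L=\{w:\sum_iw_ig_i=0\}$ contains a nonnegative vector $w^0$ whose support $\mathcal B$ contains $\mathcal B_0$ and has size at most $2d$.

The coordinates outside $\mathcal B_0$ parametrize $\mathcal L$. In these coordinates, $\det A_w$ is a polynomial of degree $d$, and it is nonzero because $\det A\ne0$. Let $\mathcal I$ index the at most $d$ variables of one of its monomials. Then $\det A_w$ remains a nonzero polynomial on the subspace of $\mathcal L$ supported on $\mathcal B\cup\mathcal I$.

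The vectors of this subspace that are positive on $\mathcal B\cup\mathcal I$ form a relatively open set. It is nonempty, as one sees by adding small weights on $\mathcal I$ to $w^0$ and correcting on $\mathcal B_0$. One of these vectors has $\det A_w\ne0$, and then $\theta_w=\theta^\star$ because $w\in\mathcal L$.

(b) We find $d$ transitions with $S_w\succ0$ by induction on $d$, the case $d=0$ being empty. Take an episode containing a nonzero feature vector, and its last transition with $x_i\ne0$. Then $y_i=0$, so this transition contributes $x_ix_i^\top$.

Projecting all features onto $x_i^\perp$ gives a buffer of episodes in dimension $d-1$. By induction, some $d-1$ weighted transitions make $u^\top S_wu$ positive for all nonzero $u\perp x_i$. By the Schur complement criterion, adding transition $i$ with a large enough weight makes the whole form positive definite.

(c) Use Carathéodory's theorem to preserve the averages of $x_i$, $y_i$ and $\delta_ix_i$ with $3d$ transitions. Here $x_ix_i^\top=\operatorname{diag}(x_i)$ and $y_iy_i^\top=\operatorname{diag}(y_i)$, so the averages of these matrices are preserved too. Then (11) gives $2S_w\succeq(1-\gamma^2)\Sigma\succ0$, and $\sum_iw_i\delta_ix_i=0$ gives $\theta_w=\theta^\star$. ∎
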